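\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corol}{Corollary}[section]
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\pkonv}{\stackrel{p}{\rightarrow}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Price of Refitting in Backward Elimination\\ of Variables and Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
Backward elimination recomputes the $p$-values of $d$ groups of covariates after each deletion, and stops when the largest falls below a prescribed constant. We study how small these constants must be if false selections are to be controlled for every design. Consider a Gaussian linear model with known variance, no signal, exact $\chi^2$ tests, and groups of a fixed common size, single variables included. For every sequence $k=o(d)$ we construct designs for which, with probability tending to one, the last $k$ groups all have $p$-values at most $\binom dk^{-1+o(1)}$. This matches the union bound over all submodels of size $k$. With groups of size $d-k+2$, the same holds when $1\le d-k=o(d)$. In these ranges the logarithmic correction of Benjamini and Yekutieli must therefore give way to a binomial coefficient. As a consequence, constants that are valid for all designs cannot select a sparse model of growing size from an orthonormal design with coefficients of order $\sqrt{\log d}$.

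\vspace{.4cm}
\noindent\textbf{Keywords:} Backward elimination; False discovery rate; Group variable selection; Lower bounds; Post-selection inference.

\section{Introduction}

Many variable selection methods are built from significance tests. Each covariate, or group of covariates, receives a $p$-value, and a multiple testing procedure decides which ones to keep. The attraction is that the tuning parameter is then an error rate. Dependence among the covariates appears to cost little: Benjamini and Yekutieli (2001) showed that the procedure of Benjamini and Hochberg (1995) controls the false discovery rate (FDR) for any $d$ valid $p$-values, once its level is divided by $\sum_{j\le d}j^{-1}$. Guo and Rao (2008) showed that this factor is sharp, and Bunea, Wegkamp and Auguste (2006) used the corrected procedure on the $p$-values of a full linear model.

Zambom and Akritas (2012, 2015) combine the same correction with backward elimination of groups; see also Zambom and Akritas (2014). They delete the least significant group, refit, and repeat until the Benjamini--Yekutieli procedure retains everything that is left. On the basis of simulations they prefer this to a single application of the procedure. Benjamini and Gavrilov (2009) use FDR constants in a related way in forward selection. In both cases the $p$-values belong to a model chosen from the data, so the theory for a fixed list of $p$-values does not apply. It is natural to ask whether a moderate adjustment of the constants would give the backward scheme a guarantee for all designs.

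That selection makes noise look significant is well known; see Freedman (1983) and the simulations of Mundry and Nunn (2009). The closest quantitative results we know of concern exhaustive search. Berk, Brown, Buja, Zhang and Zhao (2013) showed that the largest $t$-statistic, over all coefficients of all submodels, can be of order $\sqrt d$. Bachoc, Blanchard and Neuvial (2018) obtained the order $\sqrt{k\log(d/k)}$ for submodels of size at most $k$. These lower bounds allow an adversary to choose the submodel, and require only one coefficient to be large. Backward elimination visits a single submodel of each size, and stops only if \emph{every} remaining group is significant. One might therefore expect it to need a much milder correction. A different line of work adjusts the $p$-values by conditioning on the selection event; see Fithian, Taylor, Tibshirani and Tibshirani (2015) and R\"ugamer and Greven (2018). Our concern is with the ordinary refitted $p$-values.

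We show that, at sparse model sizes, backward elimination is in the worst case as costly as exhaustive search, including the constant in the exponent. For $k=o(d)$, on a suitable Gaussian linear design with no signal, it leaves $k$ variables whose squared standardized coefficients are all at least $(2-o(1))k\log(d/k)$, with probability tending to one. Since the tests are exact, no argument that uses only the validity of the individual $p$-values can justify constants larger than $\binom dk^{-1+o(1)}$ at these sizes.

Section \ref{sec:main} defines the elimination path and states the main theorem. Section \ref{sec:group} gives a second construction, which uses the group structure and covers the first steps of the path, and derives the consequences for error control and power. Section \ref{sec:ex} works out an equicorrelated example. The theorems are proved in the Appendix.

\section{Backward Elimination under the Global Null}\label{sec:main}

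\subsection{The Model and the Elimination Path}

Let
\[
Y=X\beta+\epsilon,\qquad \epsilon\sim N(0,I_N),
\]
where the design $X$ has full column rank and its columns form $d$ groups of common size $s$. The sample size is any $N\ge ds$. For $S\subseteq\{1,\ldots,d\}$, let $\mathrm{RSS}(S)$ be the residual sum of squares from fitting the groups in $S$. The significance of group $\ell\in S$ is tested by
\[
Q_{\ell,S}=\mathrm{RSS}(S\setminus\{\ell\})-\mathrm{RSS}(S),
\]
and $\pi_{\ell,S}$ denotes the corresponding $\chi^2_s$ $p$-value. Under the global null $\beta=0$, each $\pi_{\ell,S}$ is exactly uniform.

Put $S_d=\{1,\ldots,d\}$, and obtain $S_{k-1}$ from $S_k$ by deleting a group with the largest $\pi_{\ell,S_k}$. Ties may be broken in any way. The $p$-to-remove at size $k$ is
\[
\Pi_k=\max_{\ell\in S_k}\pi_{\ell,S_k}.
\]
Fix one group in each set of size $k$. If $\Pi_k\le x$, one of the resulting $\binom dk$ $p$-values is at most $x$. Hence, for every design and under $\beta=0$,
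\begin{equation}\label{union}
P(\Pi_k\le x)\le\binom dk x .
\end{equation}

\subsection{Asymptotic null behavior}

The bound (\ref{union}) makes no use of the way $S_k$ is chosen. Nevertheless it is attained on the logarithmic scale.

\begin{thm}\label{thm:main}
Let $k=k_d\ge1$ satisfy $k/d\to0$, and let the group size satisfy $s=o(\log\binom dk)$; in particular, $s$ may be any fixed positive integer. There is a sequence of designs such that, under $\beta=0$ and as $d\to\infty$,
\begin{equation}\label{law}
\frac{\log(1/\Pi_k)}{\log\binom dk}\pkonv1 .
\end{equation}
\end{thm}

We outline the construction for $s=1$. There are $k$ blocks of $m$ variables, with $\log m$ close to $\log(d/k)$, and each variable carries its own standard normal value. When one variable is left in each block, all $k$ of them have essentially the same statistic, namely the sum of their values divided by $\sqrt k$. We therefore want every block to end with a value near $\sqrt{2\log m}$, all with the same sign. The tests are two-sided, so something must break the symmetry. We show that a common bias suffices, even though its own contribution to the final statistic is small. For bounded $k$, the bias occurs by chance in one of many independent copies of the blocks. For growing $k$, it is produced by auxiliary variables, which become significant during the first deletions and are all discarded before size $k$ is reached.

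\medskip
\noindent{\bf Remark} The variance is taken as known for convenience. With a common variance estimate at each step, $F$-tests give the same path as $\chi^2$ tests, and their $p$-values converge to the $\pi_{\ell,S}$ as $N\to\infty$ with $X^TX$ fixed. Thus Theorems \ref{thm:main} and \ref{thm:dense} also hold for $F$-tests when $N=N_d$ is large enough.

\section{Group Variable Selection}\label{sec:group}

When the group size may be chosen, the union bound is also attained at the other end of the path.

\begin{thm}\label{thm:dense}
Let $1\le d-k=o(d)$. There is a sequence of designs with groups of size $s=d-k+2$ for which (\ref{law}) holds under $\beta=0$.
\end{thm}

For example, with groups of three variables, a single deletion can push all $d-1$ remaining $p$-values below $d^{-1+o(1)}$.

Given constants $\alpha_1,\ldots,\alpha_d$, which may depend on $d$, consider the following rule, started at $k=d$.
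\begin{enumerate}
\item If $\Pi_k\le\alpha_k$, stop and select $S_k$.
\item Otherwise replace $k$ by $k-1$ and repeat. Select nothing if $k$ reaches zero.
\end{enumerate}
The stopping rule of Zambom and Akritas (2012) is the case $\alpha_k=\alpha/\sum_{j\le k}j^{-1}$. Keeping the original number of groups in the Benjamini--Yekutieli constants would give $\alpha_k=k\alpha/(d\sum_{j\le d}j^{-1})$.

Under $\beta=0$ the FDR is the probability of selecting anything. Fix $\alpha\in(0,1)$, and call the constants \emph{valid for group size $s$} if this probability is at most $\alpha$ for every design with groups of size $s$. Validity is necessary for control of the FDR, or of the familywise error rate, over all such designs.

\begin{corol}\label{cor:const}
If the constants are valid for some fixed group size, then for every sequence $1\le k=o(d)$,
\begin{equation}\label{nec}
\liminf_{d\to\infty}\frac{\log(1/\alpha_k)}{\log\binom dk}\ge1 .
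\end{equation}
If they are valid for all group sizes, (\ref{nec}) also holds for $1\le d-k=o(d)$. Conversely, the constants
\[
\alpha_k=\frac{\alpha}{2(k'+1)(k'+2)\binom dk},\qquad k'=\min(k,d-k),
\]
are valid for all group sizes, and attain equality in (\ref{nec}) in both ranges.
\end{corol}

\begin{proof}
If $\Pi_k\le\alpha_k$, the rule selects at least $k$ groups. If (\ref{nec}) failed, Theorem \ref{thm:main} or \ref{thm:dense} would give this event probability tending to one along a subsequence. The converse follows by summing (\ref{union}) over $k$.
\end{proof}

In particular, any constants bounded below by a fixed power of $1/d$ have worst-case FDR tending to one. Valid constants, in turn, lose almost all their power in a problem with no dependence at all.

\begin{corol}\label{cor:power}
Let the constants be valid for $s=1$. Let $X^TX=I_d$ and $\max_j|\beta_j|\le C\sqrt{2\log d}$, with $C$ fixed. For any $K_d=o(d)$, the probability that the rule selects more than $(1+C)^2$ but at most $K_d$ variables tends to zero.
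\end{corol}

\begin{proof}
With probability tending to one, all $p$-values exceed $d^{-(1+C)^2-o(1)}$. Let $k_1$ be the smallest integer larger than $(1+C)^2$. Since (\ref{nec}) holds for every sequence, it holds uniformly in $k\le K_d$. Thus $\alpha_k\le d^{-k_1+o(1)}$ uniformly in $k_1\le k\le K_d$.
\end{proof}

For comparison, suppose that $\lfloor\sqrt d\rfloor$ coefficients equal $2\sqrt{2\log d}$ and the rest vanish. A single application of the Benjamini--Yekutieli procedure controls the FDR for every design, and here it finds all the signals with probability tending to one. A valid backward rule, with probability tending to one, returns either at most nine variables or a model that consists almost entirely of noise.

\medskip
\noindent{\bf Remark} These are worst-case results. The designs in the two theorems depend on $k$ and may be nearly collinear. They limit what can be proved about the elimination scheme from the validity of its $p$-values; we do not claim (\ref{law}) for the nonparametric ANOVA-type statistic of Zambom and Akritas (2012). The worst-case exponent for $k$ proportional to $d$ is not determined here. Some restriction on $k$ is needed in Theorem \ref{thm:main}: for $s=1$ all the $Q_{\ell,S}$ are bounded by one $\chi^2_d$ variable, so $\log(1/\Pi_k)\le(1/2+o_p(1))d$, whereas $\log\binom d{\lfloor d/2\rfloor}\sim d\log2$.

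\section{An Equicorrelated Example}\label{sec:ex}

The failure of the usual constants does not require an elaborate design. Let $s=1$, $\beta=0$ and $X^TX=(1-\rho)I+\rho\mathbf1\mathbf1^T$, with $\rho\in(0,1)$ fixed. We show that
\begin{equation}\label{equi}
\Pi_2=d^{-(1+\rho)+o_p(1)} .
\end{equation}
Thus even the Bonferroni constants $\alpha_k=\alpha/d$ have FDR tending to one, for every fixed positive correlation.

Put $\tau=(1-\rho)/\rho$ and $z=X^TY/\sqrt{1-\rho}$. The $z_j$ are independent standard normals plus a common $O_p(1)$ shift, so $z_{\max}$ and $-z_{\min}$ are both $(1+o_p(1))\sqrt{2\log d}$. In a model $S$ of size $n$, the standardized coefficient of variable $j$ is
\[
\frac{z_j-\theta}{\sqrt{1-1/(n+\tau)}},\qquad \theta=\frac{\sum_{i\in S}z_i}{n+\tau}.
\]
Suppose that $n\ge3$, that both extremes are still present, and that $z_{\max}$ is nearest to $\theta$. Put $r=z_{\max}-\theta>0$. All other values are at most $\theta-r$, so $\tau\theta=\sum_{i\in S}(z_i-\theta)\le-r$. It follows that $r>z_{\max}$ and $z_{\min}<-(1+1/\tau)z_{\max}$, an event whose probability tends to zero. The same argument applies to $z_{\min}$. So the two extremes are the last survivors. Then $\theta=o_p(\sqrt{\log d})$, and both squared statistics are $(1+\rho+o_p(1))\,2\log d$. This gives (\ref{equi}).

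\appendix
\section{Appendix}

We work with the estimated coefficients rather than with the columns of $X$. Let $B_1,\ldots,B_d$ be centered, jointly Gaussian variables, possibly linearly dependent, and let $\nu_1,\ldots,\nu_d$ be further independent standard normals. For a set $R$ of removed indices and a variable $Z$ in the same Gaussian space, write $\tilde Z=Z-E(Z\mid B_R)$. This is defined for each fixed $R$. All identities below hold for all $R$ simultaneously, so they can be evaluated along a random path without conditioning on that path.

An index $j\notin R$ is \emph{live} if $\Var(\tilde B_j)>0$, and its \emph{score} is then $|\tilde B_j|/\Var(\tilde B_j)^{1/2}$. Otherwise it is \emph{dead}, and its score is one of the $|\nu_i|$, as specified in the proof of Lemma \ref{lem:real}. A \emph{greedy order} repeatedly removes an index of smallest score, with ties broken arbitrarily. Removing a dead index changes no residual. If a live index with score $t$ is removed, and $\Var(\tilde Z)$ thereby decreases by $\Delta$, then
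\begin{equation}\label{step}
\tilde Z\ \text{ changes by }\ \pm t\sqrt\Delta .
\end{equation}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
It is enough to prove the following claim.

\smallskip
\emph{For each $\delta>0$ and all large $d$, there is a family $B_1,\ldots,B_d$ such that, with probability at least $1-\delta$, every greedy order leaves, after $d-k$ removals, $k$ indices with squared scores at least $2(1-\delta)k\log(d/k)$.}
\smallskip

Indeed, apply Lemma \ref{lem:real} to this family. For $\eta$ small enough, with probability arbitrarily close to one, the elimination path is a greedy order and each $Q_{\ell,S}$ is at least the squared score minus one. Now use $P(\chi^2_s\ge x)\le(ex/s)^{s/2}e^{-x/2}$ for $x\ge s$, together with $\log\binom dk\sim k\log(d/k)$, and let $\delta\to0$ slowly. This gives the lower bound in (\ref{law}), and (\ref{union}) gives the upper bound.

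By passing to subsequences, we may assume that $k$ is constant or that $k\to\infty$. For $k=1$ take the $B_j$ independent. For $k=2$ take the least squares coefficients of Section \ref{sec:ex}, with $\rho$ close to one. The other cases use the following construction.

\medskip
\noindent\emph{The construction.} Let $y_{bj}$, $y_0$, $J$ and $A_i$ be independent standard normals. Let $w>0$, $\lambda\ge0$, $U=y_0/\sqrt w+\lambda J$ and $\bar y_b=m^{-1}\sum_jy_{bj}$. The family consists of $k$ \emph{blocks} and $h$ \emph{clusters},
\begin{equation}\label{family}
\begin{aligned}
B_{bj}&=y_{bj}-\bar y_b+U/m, &&b=1,\ldots,k,\quad j=1,\ldots,m,\\
B'_{ic}&=A_i-cJ, &&i=1,\ldots,h,\quad c\in\mathcal C_i,
\end{aligned}
\end{equation}
where the $\mathcal C_i$ are finite sets. Variables equal to zero, which are always dead, bring the total to $d$. Put $a=\sqrt{2\log m}$ and $y^*=\sqrt{2\log(3d)}$. At most $3d$ standard normals are used, including the $\nu_i$. We work on the event, of probability tending to one, that all of them are bounded in absolute value by $y^*$.

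Let $n_b$ be the number of variables left in block $b$, and $\mu_b$ the mean of their $y_{bj}$. If $n_b=1$, the remaining variable is a \emph{singleton}. Cluster $i$ is \emph{opened} when its first variable, say $B'_{ic_i}$, is removed, and its other variables are then \emph{partners}. Write
\[
u=\tilde U,\qquad v=\tilde J,\qquad V=\Var(\tilde U),\qquad V_J=\Var(\tilde J),\qquad \theta_b=\mu_b-u/n_b .
\]
Lemma \ref{lem:form} verifies the following formulas. The scores of live variables are
\begin{equation}\label{score}
\frac{|y_{bj}-\theta_b|}{\sqrt{1-1/n_b+V/n_b^2}}\ \text{ for }B_{bj},\qquad \frac{|v|}{\sqrt{V_J}}\ \text{ for a partner}.
\end{equation}
In particular, a live singleton has score $|u|/\sqrt V$. Put
\[
D=\sum_b\Big(\frac1{n_b}-\frac1m\Big),\quad G=\sum_b(\mu_b-\bar y_b),\quad H=1+\sum_i c_i^2,\quad L=J+\sum_i c_iA_i,
\]
where the last two sums run over the opened clusters. As long as no singleton and no partner has been removed,
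\begin{equation}\label{normal}
\begin{pmatrix}w+D&-w\lambda\\-w\lambda&H+w\lambda^2\end{pmatrix}
\begin{pmatrix}u\\v\end{pmatrix}
=\begin{pmatrix}\sqrt w\,y_0+G\\L-\lambda\sqrt w\,y_0\end{pmatrix},
\end{equation}
\begin{equation}\label{vars}
\frac1V=D+\frac{wH}{H+w\lambda^2},\qquad H\le\frac1{V_J}\le H+w\lambda^2 .
\end{equation}
If no singleton has been removed, and either $\lambda=0$ or $J$ is determined by $B_R$, then
\begin{equation}\label{one}
(w+D)u=\sqrt w\,y_0+G,\qquad 1/V=w+D .
\end{equation}

Either $\theta_b$ lies within the range of the remaining values of block $b$, or one of these values lies between $\theta_b$ and $\mu_b$. Hence, with the minimum taken over the remaining $j$,
\begin{equation}\label{dist}
\min_j|y_{bj}-\theta_b|\le\max\{\max_j|y_{bj}|,\ |u|/n_b\}.
\end{equation}
If $n_b\ge2$, the block therefore contains a score at most $\sqrt2$ times the right-hand side.

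Set $\kappa=w/(4k)$, and call a block \emph{regular} if its values are $\kappa$-regular in the sense of Lemma \ref{lem:block}. By (\ref{score}), a removal from block $b$ always takes a value nearest to $\theta_b$. So if all earlier removals from a regular, nonempty block took place with $u\ge(1+\kappa)a$, then
\begin{equation}\label{key}
\mu_b-\bar y_b\ge a/n_b-2\kappa a .
\end{equation}

\medskip
\noindent\emph{Case 1: $k\ge3$ is fixed.} Fix $0<\eps<1/25$. Take $h=0$, $\lambda=0$, $w=\eps$ and $m=\lfloor(d/(2k))^{1/(1+5\eps)}\rfloor$. Use $\lceil m^{5\eps}\rceil$ independent copies of the $k$ blocks, each with its own $y_0$, and then fill up with zeros. For large $d$ we have $y^*\le(1+3\eps)a$. With probability tending to one, $|y_0|\le\sqrt{6\eps}\,a$ and $\max_b|\bar y_b|\le1$ in every copy. Also $P(y_0\ge2\sqrt\eps\,a)=m^{-4\eps+o(1)}$. So, with probability tending to one, some copy has $y_0\ge2\sqrt\eps\,a$ and only regular blocks.

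Consider this copy, up to the first removal of a singleton. By induction, (\ref{one}) and (\ref{key}) give
\[
u\ge\frac{2\eps a+aD-2k\kappa a}{\eps+D}\ge(1+\kappa)a .
\]
Suppose there is a singleton and also a block with $n_b\ge2$. Then $1/V\ge\eps+1+1/n_b-2/m\ge1+1/n_b$, which implies $1-1/n_b+V/n_b^2\ge V$. By (\ref{dist}), block $b$ has a value at distance less than $u$ from $\theta_b$. The score of that value is less than the singleton's score $u/\sqrt V$. Hence no singleton is removed until the copy consists of $k$ singletons. Their score is then $u\sqrt{\eps+D}\ge a\sqrt k$.

Next, any nonempty copy that does not consist of $k$ singletons contains a score below $a\sqrt3$. If one of its blocks is empty, then $U$ is determined by $B_R$, so $u=V=0$ and some score is at most $\sqrt2\,y^*$. Otherwise take its largest block, of size $n_b\ge2$. Then $\eps+D\ge k/n_b$, and (\ref{one}) gives
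\[
|u|/n_b\le\eps a+y^*+1\le(1+5\eps)a .
\]
By (\ref{dist}), some score is at most $\sqrt2(1+5\eps)a<a\sqrt3$.

The smallest score in the whole family is at least $a\sqrt k$ at some time, namely just before the special copy loses its first singleton. Take the last such time. No zero variable is left, and every nonempty copy consists of $k$ singletons. There is only one such copy, since otherwise the first removal from another copy would supply a later time. Thus exactly $k$ variables remain, with squared scores at least $2k\log m$. The claim follows by taking $\eps$ small.

\medskip
\noindent\emph{Case 2: $k\to\infty$.} Changing the signs of all the underlying normals changes no score, so we may condition on $J>0$. Call $i$ \emph{good} if $9J/8\le A_i\le7J/4$, regarding $A_1,A_2,\ldots$ as an infinite sequence. By the strong law of large numbers, applied given $J$, there is $K\ge1$, depending only on $\delta$, such that with probability at least $1-\delta/2$,
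\begin{equation}\label{good}
1/K\le J\le K,\quad\text{and the $r$th good index is at most $Kr$ for all $r\ge1$.}
\end{equation}
Fix $0<\eps\le(18K^2)^{-2}$ and take
\[
m=\lfloor d/(2k)\rfloor,\qquad w=\eps^3k,\qquad \lambda=18K^2a,\qquad h=\lceil\eps^2ka^2\rceil,
\]
\[
\mathcal C_i=\{\pm(1+j/M_i):j=0,\ldots,M_i\},\qquad M_i=\lceil m^{2/3}(h/i)^{3/4}\rceil .
\]
Then $w\lambda^2\le h$, and $\kappa=\eps^3/4$ is fixed. The clusters contain $O(m^{2/3}h)=o(d)$ variables, so the family fits. Since $k\to\infty$ and $m\to\infty$, we have $y^*=o(a\sqrt k)$. Constants in $O(\cdot)$ may depend on $K$ and $\eps$.

By Lemma \ref{lem:block} and the Cauchy--Schwarz inequality, the sum of $a+2\max_j|y_{bj}|$ over the irregular blocks has expectation $o(ka)$. We may therefore assume that this sum plus $\sqrt w|y_0|$ is at most $\kappa ka$. We may also assume (\ref{good}) and $J+2\sum_{i\le h}|A_i|\le2h$. Then, as long as no block is empty,
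\begin{equation}\label{upper}
L\le2h,\qquad G+\sqrt w|y_0|\le(1+2\kappa)ka .
\end{equation}
If, in addition, $u\ge(1+\kappa)a$ at all earlier removals from the blocks, (\ref{key}) gives
\begin{equation}\label{lower}
\sqrt w\,y_0+G\ge aD-3\kappa ka .
\end{equation}
In an unopened cluster, $B'_{ic}$ has score $|A_i-cv|/\sqrt{1+c^2V_J}$. Since $\mathcal C_i$ is symmetric, a cluster opened while $v>0$ has $c_iA_i\ge0$. The rest of the argument is deterministic, and follows the path through three phases.

\smallskip
\emph{Phase 1: until all good clusters $i\le h$ are opened.} We show by induction that $|v-J|\le J/8$, that $u\ge2a$, and that no partner or singleton is removed.

Suppose $r$ clusters are open. By (\ref{vars}), $V_J\le1/(1+r)$. By (\ref{good}), the first unopened good cluster therefore has index $i\le\min(h,K/V_J)$. Since $A_i/v\in[1,2]$, this cluster contains a score at most $v/M_i$. So the score $t$ of the next variable removed satisfies
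\begin{equation}\label{level}
t^2\le4K^2m^{-4/3}g(V_J),\qquad g(x)=\min\{1,K/(hx)\}^{3/2}.
\end{equation}
In particular $t=o(1)$. A partner has score at least $v\ge7/(8K)$. If there is a singleton, then $1/V\ge1/2$ and its score exceeds $a$. So neither is removed.

The function $g$ is nonincreasing and $\int_0^\infty g=3K/h$. Let $\Delta$ be the decrease of $V_J$ at a step, and sum over all steps up to and including the present one. By (\ref{step}), (\ref{level}) and the Cauchy--Schwarz inequality, the new value of $v$ satisfies
\[
(v-J)^2\le d\sum t^2\Delta\le\frac{12K^3d}{m^{4/3}h}=o(1).
\]
Similarly, $(\tilde y_0-y_0)^2\le\sum t^2\le4K^2dm^{-4/3}=o(k)$. Hence $u=\lambda v+\tilde y_0/\sqrt w\ge\lambda v-o(a)\ge2a$. These bounds also hold before the first step, so the induction is complete.

At least $\lfloor h/K\rfloor$ good clusters are now open, each with $c_iA_i\ge J$. Therefore, from now on and for as long as $v$ stays positive,
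\begin{equation}\label{HL}
h/K\le H\le1+4h,\qquad L\ge h/K^2 .
\end{equation}

\smallskip
\emph{Phase 2: until all clusters are opened and all $n_b=1$.} Put $u_0=(1+\kappa)a$ and $v_0=1/(6K^2)$, so that $\lambda v_0=3a$. We show by induction that $u\ge u_0$, that $v\ge v_0$, and that no partner or singleton is removed.

If this holds at all earlier steps, then (\ref{lower}) and (\ref{HL}) hold at the present one. For large $d$,
\begin{align*}
(w+D)u_0-w\lambda v_0&\le aD-3\kappa ka\le\sqrt w\,y_0+G,\\
-w\lambda u_0+(H+w\lambda^2)v_0&\le\frac{5h+1}{6K^2}\le\frac h{K^2}-\sqrt h\,y^*\le L-\lambda\sqrt w\,y_0 .
\end{align*}
The matrix in (\ref{normal}) is positive definite with negative off-diagonal entries, so its inverse has positive entries. It follows that $u\ge u_0$ and $v\ge v_0$.

Adding $\lambda$ times the first row of (\ref{normal}) to the second gives
\begin{equation}\label{sum}
Hv+\lambda Du=L+\lambda G .
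\end{equation}
By (\ref{upper}) and (\ref{HL}), $v=O(1)$, and the first row then gives $u=O(a)$. So each unopened cluster contains a score that is $o(a\sqrt k)$, and by (\ref{dist}) so does each block with $n_b\ge2$. On the other hand, (\ref{vars}) shows that partners have score at least $v_0\sqrt{h/K}$ and singletons at least $a\sqrt{w/(1+K)}$. Both bounds are of order $a\sqrt k$. Thus no partner or singleton is removed, which completes the induction.

\smallskip
\emph{Phase 3: the clusters are discarded.} At the end of Phase 2 we have $D=k(1-1/m)$ and $H\ge h$. The singletons have score at least $u_0\sqrt D\ge a\sqrt k$. Also $G-Du\le2\kappa ka=wa/2$, so (\ref{sum}) gives
\[
Hv\le2h+\lambda wa/2\le3h .
\]
Hence $v\le3$, and the partners have score at most $3\sqrt{5h+1}\le7\eps a\sqrt k<a\sqrt k$. The next live variable removed is therefore a partner.

This removal determines $J$ and all $A_i$, $i\le h$, so all remaining cluster variables are dead. By (\ref{one}) and (\ref{lower}), the $k$ singletons now have score
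\[
\frac{\sqrt w\,y_0+G}{\sqrt{w+D}}\ge(1-2\eps^3)a\sqrt k>y^* .
\]
All dead variables are removed before any singleton, and these removals do not change the singletons' score. Since $ka^2\sim2k\log(d/k)$, the claim follows by taking $\eps$ small.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:dense}}]
We use representation (\ref{dual}) below. The construction hides a vector in a coefficient of a random polynomial, an idea borrowed from Shamir's (1979) secret sharing scheme.

Put $r=d-k$, $m=\lfloor d/r\rfloor$ and $a=\sqrt{2\log m}$. Split the groups into $r$ blocks of size $m$ or $m+1$. Let $y_\ell$, $U_{b,i}\in\mathbb R$ and $W_i\in\mathbb R^r$ be independent standard normal, and put $\mathbf U=(U_{1,1},\ldots,U_{r,1})$. For $\eta>0$ define
\[
f_b(x)=\sum_{i=0}^mU_{b,i}x^i,\qquad f(x)=\sum_{0\le i<d,\ i\ne r}W_ix^i+(\mathbf U+\eta^2W_r)x^r .
\]
For group $\ell$ in block $b$, let
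\[
B_\ell=\big(U_{b,1}+\eta y_\ell,\ f_b(\eta^2\ell),\ f(\eta^2\ell)\big)\in\mathbb R^{r+2}.
\]
The joint covariance is nonsingular, because Vandermonde matrices with distinct nodes have full rank. So it arises from a design. The statements below hold, almost surely, for all small enough $\eta$. We may therefore choose a deterministic $\eta=\eta_d$ for which they hold with probability tending to one.

Let $|R|\le r$, and let $R$ contain $r_b$ groups of block $b$. By taking divided differences, the span of $B_R$ has the basis
\[
U_{b,1}+\eta y_\ell\ \ (\ell\in R),\qquad U_{b,i}+O(\eta^2)\ \ (i<r_b),\qquad W_i+O(\eta^2)\ \ (i<|R|).
\]
If $r_b\ge2$, we can replace $U_{b,1}+\eta y_\ell$ by $y_\ell+O(\eta)$. The basis then converges to an orthonormal system. So, in each of the first $r$ steps, the statistic of group $\ell$ in block $b$ converges to the common term $\|W_{|R|}\|^2$ plus
\[
U_{b,0}^2+U_{b,1}^2\quad\text{if }r_b=0,\qquad\qquad y_{\ell_b}^2+y_\ell^2\quad\text{if }r_b=1,
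\]
where $\ell_b$ is the first group removed from block $b$.

The quantity $q$ in (\ref{dual}) is a smooth function of the basis. Hence the statistics of two groups $\ell,\ell'$ in an untouched block differ by $2\eta U_{b,1}(y_\ell-y_{\ell'})+o(\eta)$. It follows that $y_{\ell_b}$ is the largest or the smallest value in its block.

Fix $\eps\in(0,1)$. Call a block \emph{weak} unless it has both a value above $(1-\eps)a$ and a value below $-(1-\eps)a$. Call it \emph{slow} if $U_{b,0}^2+U_{b,1}^2\ge a$. For large $m$, these events have probabilities at most $2\exp(-m^\eps)$ and $e^{-a/2}$. Let $Z$ be the number of groups in weak blocks plus the number of slow blocks. Then $Z=o_p(r)$.

A block that is not weak cannot lose a second group while there is an untouched block that is not slow. After $r$ steps, the number of untouched blocks equals the number of removals from blocks already touched. Either all untouched blocks are slow, or all those removals were from weak blocks. In both cases the number is at most $Z$. So at least $r-3Z$ blocks are not weak and have $r_b=1$.

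Now let $R$ be the set of the first $r$ groups removed, and let $\ell\notin R$. The divided difference of $f$ over $R\cup\{\ell\}$ is $\mathbf U+O(\eta^2)$. The span of $B_{R\cup\{\ell\}}$ therefore contains $y_{\ell_b}+O(\eta)$ for every block with $r_b=1$. These $y_{\ell_b}$ are orthogonal to the limit of the span of $B_R$. Hence, for every $\ell\in S_k$ and small $\eta$,
\[
Q_{\ell,S_k}\ge(r-3Z)(1-\eps)^2a^2-1 .
\]
Since $s=r+2=o(ra^2)$ and $ra^2/2\sim\log\binom dk$, the $\chi^2$ tail bound used above and (\ref{union}) complete the proof.
\end{proof}

\begin{lemma}\label{lem:real}
Let $B_1,\ldots,B_d$ be centered, jointly Gaussian scalars, and let $s\ge1$. There are designs with groups of size $s$, indexed by $\eta>0$, whose null statistics can be defined on one probability space so that, almost surely, for all $S$ and $\ell\in S$,
\[
Q_{\ell,S}\to(\text{score of $\ell$ given }R)^2+\|W_{|R|}\|^2\quad\text{as }\eta\to0 .
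\]
Here $R$ is the complement of $S$, and the $W_i$ are standard normal vectors in $\mathbb R^{s-1}$.
\end{lemma}

\begin{proof}
For any design, let $\hat\beta$ be the least squares estimator in the full model. Let $q(R)=\hat\beta_R^T\operatorname{Cov}(\hat\beta_R)^{-1}\hat\beta_R$. Under $\beta=0$, this is the sum of squares of any $L^2$-orthonormal basis of the span of the coordinates of $\hat\beta_R$. The standard Wald identity $\mathrm{RSS}(S)-\mathrm{RSS}(S_d)=q(R)$ gives
\begin{equation}\label{dual}
Q_{\ell,S}=q(R\cup\{\ell\})-q(R).
\end{equation}
Since $\operatorname{Cov}(\hat\beta)=(X^TX)^{-1}$, every nonsingular centered Gaussian law is the null law of $\hat\beta$ for some design. We take
\[
\hat\beta_\ell=\Big(B_\ell+\eta^\ell\nu_\ell,\ \sum_{i=0}^{d-1}(\eta\ell)^iW_i\Big),
\]
with the $W_i$ independent of each other and of everything else. This law is nonsingular. The two parts are independent, so their contributions to $q$ add.

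Let $I(R)$ be the set of $i\in R$ such that $B_i$ lies in the span of $\{B_j:j\in R,\ j>i\}$. For $i\in I(R)$, subtract from $B_i+\eta^i\nu_i$ the corresponding combination of the $B_j+\eta^j\nu_j$, and divide by $\eta^i$. The result converges to $\nu_i$. The $B_i$ with $i\in R\setminus I(R)$ form a basis of the span of $B_R$. So the span of the first parts converges to the orthogonal sum of the spans of $B_R$ and $\nu_{I(R)}$.

We have $I(R)\subseteq I(R\cup\{\ell\})$, and $|I(R)|$ is $|R|$ minus the rank of $B_R$. If $\ell$ is live, the two sets are equal, and the increment of $q$ converges to the squared score. If $\ell$ is dead, they differ by one index $i$, and the increment converges to $\nu_i^2$. We define the score of $\ell$ to be $|\nu_i|$ in that case.

Finally, by divided differences, the span of the second parts converges to the span of $W_0,\ldots,W_{|R|-1}$. This contributes the increment $\|W_{|R|}\|^2$.
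\end{proof}

\begin{lemma}\label{lem:form}
For the family (\ref{family}), relations (\ref{score})--(\ref{one}) hold under the conditions stated with them.
\end{lemma}

\begin{proof}
Since $\sum_jB_{bj}=U$, a remaining variable of block $b$ satisfies
\[
B_{bj}=(y_{bj}-\mu_b)+\frac1{n_b}\Big(U-\sum_{i\ \mathrm{removed}}B_{bi}\Big).
\]
The first term has variance $1-1/n_b$ and is independent of $(U,B_R)$. A partner differs from a removed variable by a nonzero multiple of $J$. This proves (\ref{score}).

The conditional mean of $(U,J)$ given $B_R$ maximizes the conditional density. The removed $y_{bi}-\bar y_b$ of block $b$ have covariance $I-\mathbf1\mathbf1^T/m$, with inverse $I+\mathbf1\mathbf1^T/n_b$, and their sum is $-n_b(\mu_b-\bar y_b)$. So, up to an additive constant, minus twice the log density at $(U-u',J-v')$ is
\[
(J-v')^2+\{y_0-\sqrt w(u'-\lambda v')\}^2+\sum_{i\ \mathrm{opened}}(A_i-c_iv')^2+Du'^2-2Gu' .
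\]
Its minimizer is $(u,v)$, which gives (\ref{normal}). The matrix in (\ref{normal}) is the conditional precision matrix, which gives (\ref{vars}). If $J$ is known we set $v'=0$, and if $\lambda=0$ the two variables separate. Either way we obtain (\ref{one}).
\end{proof}

\begin{lemma}\label{lem:block}
Fix $\kappa\in(0,1)$ and let $a=\sqrt{2\log m}$. Call $y_1,\ldots,y_m$ \emph{$\kappa$-regular} if $|\bar y|\le\kappa a$, $\max_j|y_j|\le a$, and the following holds. Delete points one at a time. When $n\ge2$ points with mean $\mu$ remain, delete one nearest to $\theta=\mu-u/n$, where $u\ge(1+\kappa)a$ may be chosen arbitrarily at each step. Then, for all such choices and for every $n=m,\ldots,1$,
\[
\mu\ge a/n-\kappa a .
\]
An independent standard normal sample is $\kappa$-regular with probability tending to one as $m\to\infty$.
\end{lemma}

\begin{proof}
Put $\gamma=\kappa/2$, $n_0=\lceil4/\kappa\rceil$ and $\zeta=\kappa/(2n_0)$. Let $N_\pm(z)=\#\{j:\pm y_j\ge z\}$. With probability tending to one, the values are distinct and
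\begin{enumerate}
\item[(i)] $|\bar y|\le\gamma a$ and $\max_j|y_j|\le a$;
\item[(ii)] the $n_0$ largest values exceed $(1-\zeta)a$;
\item[(iii)] $\gamma N_+(z-\gamma a)>1+N_-(z)$ for all $z\in[\gamma a,a]$.
\end{enumerate}
For (iii), note that $\log\{1+N_\pm(xa)\}/\log m\pkonv1-x^2$ for each fixed $x\in[0,1]$. Apply this on a finite grid of mesh at most $\gamma/3$, and use monotonicity.

Let $\phi=\mu-a/n$, so that $\theta<\phi$. We must show that $\phi\ge-\kappa a$ throughout. For large $m$ this holds initially, by (i). Deleting $y$ changes $\phi$ to
\[
\phi'=\phi-\frac{y-\phi}{n-1}.
\]

We first make two observations. If $y$ is deleted while a smaller point $x$ remains, then $(x+y)/2\le\theta<\phi$, and so $x<\phi$. Moreover, a remaining point $x\le\phi$ also satisfies $x\le\phi'$. This is clear if $y\le\phi$. If $y>\phi$, the first observation gives $y-\phi\le\phi-x$, which implies it. Together these show that \emph{a remaining point above $\phi$ is larger than every point deleted so far}.

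It suffices to consider a step with $y>\phi$, since otherwise $\phi'\ge\phi$. Put $r=y-\theta>0$. Just before the step, the remaining points consist of $p$ points that are at least $y$, and $p'$ points that are at most $\theta-r$. By what we have just shown, the former are the $p$ largest points of the original sample.

Suppose first that $n\le n_0$. We claim that $p-p'\ge2$. This is clear if $p'=0$. Otherwise $-a\le\theta-r$ and $\theta+r\le a$, so $r\le a$. By (ii),
\[
(1+\kappa)a\le u=\sum_{j\ \mathrm{remaining}}(y_j-\theta)\le(p-p')r+n_0\zeta a,
\]
which forces $p-p'\ge2$. After the deletion, the sum of the remaining points is at least
\[
(p-1)(1-\zeta)a-p'a\ge a-(n-1)\zeta a .
\]
Hence $\phi'\ge-\zeta a\ge-\kappa a$.

Now let $n>n_0$, and suppose that $\phi<-\gamma a$. By the definition of $\phi$,
\begin{equation}\label{balance}
\sum_{j\ \mathrm{remaining}}(y_j-\phi)=a .
\end{equation}
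If $p'=0$, all terms are positive and, by (ii), the two largest already sum to more than $a$. So $p'\ge1$. Put $z=y-2\phi>\gamma a$. The $p'$ lower points are at most $-z$, so $z\le a$, and each contributes at least $-a$ to (\ref{balance}). Since $z-\gamma a>\max(y,0)$, every sample point that is at least $z-\gamma a$ still remains, and contributes at least $\gamma a$. Therefore
\[
a\ge\gamma aN_+(z-\gamma a)-aN_-(z),
\]
contrary to (iii). Hence $\phi\ge-\gamma a$, and $\phi'\ge-\gamma a-2a/n_0\ge-\kappa a$.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bachoc, F., Blanchard, G. and Neuvial, P. (2018). On the post selection inference constant under restricted isometry properties. \emph{Electronic Journal of Statistics} 12, 3736--3757.
\item Benjamini, Y. and Gavrilov, Y. (2009). A simple forward selection procedure based on false discovery rate control. \emph{Annals of Applied Statistics} 3, 179--198.
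\item Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{Journal of the Royal Statistical Society B} 57, 289--300.
\item Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. \emph{Annals of Statistics} 29, 1165--1188.
\item Berk, R., Brown, L., Buja, A., Zhang, K. and Zhao, L. (2013). Valid post-selection inference. \emph{Annals of Statistics} 41, 802--837.
\item Bunea, F., Wegkamp, M. and Auguste, A. (2006). Consistent variable selection in high dimensional regression via multiple testing. \emph{Journal of Statistical Planning and Inference} 136, 4349--4364.
\item Fithian, W., Taylor, J., Tibshirani, R. and Tibshirani, R. J. (2015). Selective sequential model selection. arXiv:1512.02565.
\item Freedman, D. A. (1983). A note on screening regression equations. \emph{The American Statistician} 37, 152--155.
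\item Guo, W. and Rao, M. B. (2008). On control of the false discovery rate under no assumption of dependency. \emph{Journal of Statistical Planning and Inference} 138, 3176--3188.
\item Mundry, R. and Nunn, C. L. (2009). Stepwise model fitting and statistical inference: turning noise into signal pollution. \emph{The American Naturalist} 173, 119--123.
\item R\"ugamer, D. and Greven, S. (2018). Selective inference after likelihood- or test-based model selection in linear models. \emph{Statistics and Probability Letters} 140, 7--12.
\item Shamir, A. (1979). How to share a secret. \emph{Communications of the ACM} 22, 612--613.
\item Zambom, A. Z. and Akritas, M. G. (2012). Significance testing and group variable selection. arXiv:1205.6843.
\item Zambom, A. Z. and Akritas, M. G. (2014). Nonparametric lack-of-fit testing and consistent variable selection. \emph{Statistica Sinica} 24, 1837--1858.
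\item Zambom, A. Z. and Akritas, M. G. (2015). Nonparametric significance testing and group variable selection. \emph{Journal of Multivariate Analysis} 133, 51--60.
\end{list}

\end{document}
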